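# Loss-Preserving Subgraphs for Linear Graph Neural Networks: Tight Size Bounds at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often trained on a reweighted subgraph of their input. For a linear Graph Convolutional Network (GCN) with $n$ nodes, $d$ features and one round of message passing, the leverage score scheme of Shin, Shomorony and Zhao keeps $O(nd\varepsilon^{-2}\log n)$ edges. We ask how small the subgraph can be if it must preserve the squared loss within a factor $1\pm\varepsilon$ at every weight vector.

Suppose that one reweighted undirected subgraph is used in all $L$ rounds. For fixed $L$, $d\ge32$, $d^{-1/2}\le\varepsilon<1$ and large $n$, we show that the worst-case number of edges over weighted undirected graphs is $\Theta(d^2/\varepsilon^2)$ for $L=1$, $\Theta(d^3/\varepsilon^2)$ for $L=2,3$, and $\Theta(nd)$ for $L\ge4$. From four rounds on, almost every node may have to be kept, even when the Hessian of the loss does not depend on $n$.

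If each round may use its own weights, the optimal size is $\Theta(Ld^2/\varepsilon^2)$ at every depth. If the rounds share weights that need not be symmetric, a size independent of $n$ is attainable. On directed graphs with $d=L+1$, however, that size can be forced to be exponential in $L$.

## 1 Introduction

Message passing on a large graph is expensive, and a common remedy is to train on a sample of the graph. Shin, Shomorony and Zhao [1] study this remedy for regression with a linear GCN. Let $A\in\mathbb R_{\ge0}^{n\times n}$ be a weighted adjacency matrix, $X\in\mathbb R^{n\times d}$ a data matrix and $\mathbf y\in\mathbb R^n$ a label vector. With $L$ rounds of message passing, the training problem is

$$\min_{\mathbf w}\ \|A^LX\mathbf w-\mathbf y\|^2. \tag{1}$$

The two-layer network of [1] is the case $L=1$. Their scheme samples rows of $A$ by the leverage scores of $[AX\,|-\mathbf y]$ and trains on the resulting $O(nd\varepsilon^{-2}\log n)$ edges. They suggest that the analysis should extend to deeper networks.

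Does the training subgraph have to grow with $n$? How does its best possible size change with depth? To answer these questions for all sampling rules at once, we allow arbitrary nonnegative reweighting of the edges, the input features and the terms of the loss.

**Definition 1.** A *subsample* consists of nonnegative diagonal matrices $D,S$ and nonnegative matrices $B_1,\dots,B_L$ that vanish wherever $A$ does. For $0\le\varepsilon<1$, it is *$\varepsilon$-accurate* if, for all $\mathbf w\in\mathbb R^d$,

$$(1-\varepsilon)\|A^LX\mathbf w-\mathbf y\|^2\le\|D(B_L\cdots B_1SX\mathbf w-\mathbf y)\|^2\le(1+\varepsilon)\|A^LX\mathbf w-\mathbf y\|^2. \tag{2}$$

It *keeps* an edge if some $B_\ell$ is nonzero on that edge in either direction. It keeps a node $v$ if $v$ lies on a kept edge or $D_{vv}>0$.

Condition (2) is the guarantee that leverage score sampling provides. The first stage of [1] chooses a matrix $S$, and the second stage chooses a matrix $D$.

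**Definition 2.** A general subsample is called *layer-wise*. It is *fixed-list* if $B_1=\dots=B_L$. It is *graph-wise* if this common matrix equals $PCQ$, where $C$ is symmetric and nonnegative and $P,Q$ are nonnegative diagonal matrices.

A graph-wise subsample is thus one undirected subgraph with arbitrary edge weights and arbitrary node normalizations. Put

$$m:=\min\{d/\varepsilon^2,\ d^2\}.$$

Table 1 gives our results for undirected graphs. The $nd$ scaling of [1] can be replaced by a bound independent of $n$ for up to three rounds. For graph-wise subsamples, $nd$ is the correct order at every fixed depth from four on.

**Table 1:** Worst-case size of the smallest $\varepsilon$-accurate subsample of a weighted undirected graph. Here $d\ge32$, $0\le\varepsilon<1$, and $n\ge cLmd$ for an absolute constant $c$.

| Subsample | Rounds | Nodes | Edges |
|---|---|---|---|
| Graph-wise | $L=1$ | $\Theta(md)$ | $\Theta(md)$ |
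| Graph-wise | $L=2,3$ | $\Theta(md)$ | $\Theta(md^2)$ |
| Graph-wise | $L\ge4$ | $\Theta(n)$ | $\Omega(nd)$ and $O(Lnd)$ |
| Layer-wise | all $L$ | $\Theta(Lmd)$ | $\Theta(Lmd)$ |

These bounds concern what is kept for training, and the sampler may inspect the whole input first. The lower bounds therefore hold regardless of its observation budget or running time.

**Notation:** We write $[k]=\{1,\dots,k\}$, $\mathbf e_i$ for a standard basis vector, $\mathbf 1_U$ for the indicator of a set $U$, and $M_v$ for row $v$ of a matrix $M$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $M\approx_\varepsilon M'$ if $(1-\varepsilon)M'\preceq M\preceq(1+\varepsilon)M'$. Graphs are undirected except in Section 4 and Appendix G.

**Related Work:** Earlier results and the sources of our tools are discussed in Appendix A.

## 2 Motivation: Row Selection and Carathéodory's Theorem

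Our upper bounds rest on two known facts. The first is Carathéodory's theorem for cones.

**Proposition 1.** Let $\Phi:\mathbb R^p\to\mathbb R^q$ be affine and let $\mathbf x\ge0$. There is $\mathbf x'\ge0$ with $\Phi(\mathbf x')=\Phi(\mathbf x)$ that has at most $q$ nonzero entries, all in the support of $\mathbf x$.

**Proposition 2.** For every $M\in\mathbb R^{n\times(d+1)}$ and $0\le\varepsilon<1$, there is a nonnegative diagonal $D$ with $O(m)$ nonzero entries such that $M^\top D^2M\approx_\varepsilon M^\top M$.

The bound $O(d/\varepsilon^2)$ is the theorem of Batson, Spielman and Srivastava [2]. The bound $O(d^2)$ follows from Proposition 1.

Proposition 2 is known to be tight [2, 3]. We need a version of this fact in which most rows must be retained. For an integer $k\ge1$, define

$$t(k):=\max\{1,\min\{k,\lfloor1/(64\varepsilon^2)\rfloor\}\},\qquad \mathbf u_{c,i}:=(\mathbf e_i,\mathbf e_{i+c})\in\mathbb R^{2k}, \tag{3}$$

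where $c\in[t(k)]$, $i\in[k]$, and indices are taken modulo $k$. When $k=\Theta(d)$, there are $k\,t(k)=\Theta(m)$ such vectors.

**Lemma 1.** If $\sum\tau_{c,i}^2\mathbf u_{c,i}\mathbf u_{c,i}^\top\approx_\varepsilon\sum\mathbf u_{c,i}\mathbf u_{c,i}^\top$, then at most a $1/16$ fraction of the numbers $\tau_{c,i}$ vanish.

The proof is in Appendix C.

After Proposition 2 is applied to $[A^LX\,|-\mathbf y]$, only $O(md)$ entries of $A^LX$ remain to be preserved. Counting equations suggests that $O(md)$ edges per round should suffice. This is correct when the equations are linear in the weights being chosen. When the rounds share their weights, the equations have degree $L$, and a few of them can constrain the entire graph.

## 3 Optimal Subsamples of a Linear GCN

### 3.1 Upper Bounds

The following theorem is proved in Appendix B.

**Theorem 1.** For every undirected instance $(A,X,\mathbf y)$ and every $0\le\varepsilon<1$, there are $\varepsilon$-accurate subsamples of the following kinds.

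1. For every $L$, a layer-wise subsample with $O(Lmd)$ nodes and edges.
2. For every $L$, a graph-wise subsample with at most $Lnd$ edges.
3. For $L\le3$, a graph-wise subsample with $O(md)$ nodes and $O(md^2)$ edges. For $L=1$, it has $O(md)$ edges.

### 3.2 Lower Bounds Independent of $n$

Our first lower bound applies to every kind of subsample. Its proof, in Appendix D, makes each retained row depend on a cancellation among $\Omega(d)$ feature vectors.

**Theorem 2.** Let $L\ge1$, $d\ge6$ and $0\le\varepsilon<1$. There is a weighted forest on $O(Lmd)$ nodes, with $d$ features, such that for all labels, every $\varepsilon$-accurate subsample keeps $\Omega(Lmd)$ nodes and $\Omega(Lmd)$ edges.

Using one undirected subgraph twice costs a further factor of $d$ in edges.

**Theorem 3.** Let $L\ge2$, $d\ge32$ and $0\le\varepsilon<1$. There is a weighted graph on $O(md+Lm)$ nodes, with $d$ features, such that for all labels, every $\varepsilon$-accurate graph-wise subsample keeps $\Omega(md^2)$ edges.

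The proof is in Appendix E. There the loss forces the edge weights at many nodes to form nonzero words of a code with distance $\Omega(d)$.

### 3.3 Four or More Rounds

Our main lower bound shows that, at depth four, one may be unable to discard even a small constant fraction of the nodes.

**Theorem 4.** Let $L\ge4$, $k\ge4$, $d=5k$, $0\le\varepsilon<1$ and $\zeta>0$. For each $N\ge1$ there is a weighted graph on $n=kN+(L-1)d$ nodes, with $d$ features, such that the following hold.

1. The graph contains a $(k-1)$-regular *core* on $kN$ nodes. For all labels, every $\varepsilon$-accurate graph-wise subsample keeps at least a $1-\zeta$ fraction of the core's edges, and hence of its nodes.
2. The matrix $X^\top A^{2L}X$ is the same for every $N$.

By the second statement, the growth with $n$ is not caused by worsening conditioning of (1).

The core is an $N$-lift of the complete graph $K_k$. It has classes $V_1,\dots,V_k$ of $N$ nodes each, with a perfect matching between every two classes. Hall, Puder and Sawin [4, Theorem 1.2] prove that every connected loopless graph has, for every $N$, an $N$-lift whose new eigenvalues are at most the spectral radius of its universal cover. For $K_k$ this radius is $2\sqrt{k-2}$, and the old eigenvalues are $k-1$ and $-1$. We fix such a lift $G_N$. Its Laplacian has spectral gap at least

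$$\gamma:=(\sqrt{k-2}-1)^2>0.$$

The key step is that $k(k-1)$ inequalities between angles force almost all edges of $G_N$ to be present.

**Lemma 2.** For $k\ge4$ and $\zeta>0$ there is $\theta>0$ such that the following holds for every $N$. Let $K$ be a symmetric nonnegative matrix supported on the edges of $G_N$. For each $i$, let $\mathbf a_i\ge0$ be supported on $V_i$, with $K\mathbf a_i\ne0$. If

$$\frac{(\mathbf a_j^\top K\mathbf a_i)^2}{\|K\mathbf a_i\|^2\|\mathbf a_j\|^2}\ge\frac1{k-1}-\theta\qquad\text{for all }i\ne j, \tag{4}$$

then $K$ is nonzero on at least a $1-\zeta$ fraction of the edges of $G_N$.

In the application, $\mathbf a_i$ lists the subsample's weights between a hub and $V_i$. The quantity $\|K\mathbf a_i\|^2$ then counts walks of length four from the hub to itself, which explains the threshold. Lemma 2 and Theorem 4 are proved in Appendix F.

Theorems 1–4 give Table 1 after padding with isolated nodes and zero features.

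## 4 Neighbor Explosion with Fixed Neighbor Lists

A fixed-list subsample lets each node choose one weighted list of neighbors, with no symmetry requirement, and use it in every round. This freedom removes the dependence on $n$. The natural construction is exponential in $L$, however, and on directed graphs exponential growth is unavoidable.

**Theorem 5.** Let $0\le\varepsilon<1$.

1. Every instance, directed or undirected, has an $\varepsilon$-accurate fixed-list subsample with $O(m(Ld)^L)$ nodes and edges.
2. For every $L\ge19$, there is a weighted directed graph with $d=L+1$ features such that for all labels, every $\varepsilon$-accurate fixed-list subsample keeps at least $2^{\lfloor(L-8)/11\rfloor}$ nodes.

The proof is in Appendix G. The layer-wise bound in Theorem 1 does not use symmetry, so the same directed graph has an exact layer-wise subsample with $O(L^4)$ edges.

## 5 Concluding Remarks

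We determined, at every fixed depth, the worst-case size of a graph-wise subsample that preserves the loss of a linear GCN. For one round, the size attained in [1] can be reduced to $\Theta(md)$. An extension to four or more rounds that satisfies (2) on all weighted undirected graphs must either keep $\Omega(nd)$ edges in the worst case or give up using a single undirected subgraph. With separate weights for each round, the optimal size is linear in the depth.

## 6 Discussion and Future Work

Our lower bounds concern the uniform guarantee (2). They do not apply to methods that only seek a near-optimal $\mathbf w$, or to methods that create new edges or synthetic features. We also do not impose the density assumptions of [1]. The hard instances use edge weights of different scales, and one scale is chosen by a compactness argument. In Theorem 4 that scale is independent of $n$, but we give no explicit value for it.

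Two gaps remain when $L$ grows. The graph-wise edge bounds differ by a factor of $L$, and we do not know whether fixed-list subsamples of undirected graphs can require exponential size.

## A Related Work

**Graph-weighted linear regression:** The closest work is [1]. With exact leverage scores, its second stage satisfies (2) with $O(nd\varepsilon^{-2}\log n)$ edges on every graph, and this is our benchmark. We do not use its first-stage guarantee. The proof of Theorem 1 in [1] bounds $\|\widehat{AX}-AX\|$ by $\varepsilon\|AX\|$, which is weaker than the spectral approximation stated there. The use of Carathéodory's theorem for exact compression of least squares is standard; see [10].

**Sampling and compression for GCNs:** Our layer-wise class is modeled on samplers that choose neighbors separately in each round [5, 6], and our graph-wise class on [7]. Ding et al. [8] formulate graph coresets that approximate the loss at all parameter values, and analyze a greedy method under smoothness assumptions. We are not aware of earlier matching size bounds for (2). Bollen et al. [9] compress a graph by merging equivalent nodes. Theorem 4 separates merging from subsampling: when the labels are constant on each class, merging the classes reproduces its loss exactly on $O(Ld)$ nodes.

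**Graph sparsification:** Edge sparsifiers for random-walk polynomials and for feature propagation [11–13] retain the node set. The nearest precedent for Lemma 2 is [14], which exhibits graphs that cannot lose an edge while preserving prescribed Laplacian eigenpairs. There, the eigenvectors are prescribed exactly at every node. Here only a quadratic function of $d$ variables is prescribed, approximately, and the constraints at individual nodes must be deduced from it. For a different objective, [15] shows that exact flow sparsifiers with six terminals can have unbounded size.

## B Proof of Theorem 1

Apply Proposition 2 to $[A^LX\,|-\mathbf y]$. Let $R$ be the support of the resulting $D$, and put $q=|R|d=O(md)$. Let $\Phi\in\mathbb R^q$ consist of the rows of $B_L\cdots B_1SX$ indexed by $R$. We start from $B_\ell=A$ and $S=I$. Any change that preserves $\Phi$ preserves (2).

**Part 1.** With the other matrices fixed, $\Phi$ is linear in $B_\ell$. Apply Proposition 1 to $B_1,\dots,B_L$ in turn. Each is left with at most $q$ nonzero entries.

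**Part 2.** For symmetric $H$, the tuple $(HX,HAX,\dots,HA^{L-1}X)$ is linear in the edge weights of $H$ and has $Lnd$ coordinates. Proposition 1 gives a symmetric nonnegative $H$, supported on at most $Lnd$ edges of $A$, with $HA^\ell X=A^{\ell+1}X$ for $0\le\ell<L$. By induction, $H^LX=A^LX$.

**Part 3.** If $L=1$, then $\Phi$ is linear in the symmetric edge weights, so $q$ edges suffice. For $L=2,3$ we proceed in four steps.

1. The vector $\Phi$ is linear in $S$. Reduce $S$ to at most $q$ nonzero entries, and let $T$ be the union of $R$ and the support of $S$. Only walks with both ends in $T$ now contribute to $\Phi$.
2. An edge or loop with no endpoint in $T$ can occur in such a walk only as the middle step of a walk of length three. Thus $\Phi$ is jointly affine in the weights of these edges, and we reduce them to at most $q$. Let $T'$ consist of $T$ and the endpoints of those that remain.
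3. Every node $v\notin T'$ now has all its neighbors in $T$. Multiply the edges at each such $v$ by $\sqrt{x_v}$. A contributing walk has at most two interior positions, and these are consecutive, so at most one lies outside $T'$. Hence $\Phi$ is affine in $(x_v)$, and we may take all but $q$ of the $x_v$ to be zero.
4. At most $|R|+4q$ nodes remain. Apply Part 2 to this smaller graph with features $SX$. This leaves at most $3d(|R|+4q)=O(md^2)$ edges. ∎

## C Tools for the Lower Bounds

**Proof of Lemma 1.** Write $t=t(k)$. If $t=1$, the vectors are orthogonal, and none can be omitted because $\varepsilon<1$.

Otherwise $64\varepsilon^2t\le1$. The matrix $\sum\mathbf u_{c,i}\mathbf u_{c,i}^\top$ is nonnegative with row sums $2t$, so its norm is $2t$. The difference $E$ between the two sums therefore satisfies

$$\|E\|_F^2\le2k(2\varepsilon t)^2\le tk/8.$$

Each vanishing $\tau_{c,i}$ produces two off-diagonal entries of $E$ of absolute value one. Different pairs $(c,i)$ produce different entries, since $t\le k$. So at most $tk/16$ of the $\tau_{c,i}$ vanish. ∎

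**Probes.** Our undirected instances consist of a base graph $A_0$ with paths attached to it. Fix $\delta>0$.

A *probe* of length $\lambda\in[L]$, attached to a set $U$ of base nodes and carrying a vector $\boldsymbol\xi\in\mathbb R^d$, is a path on $\lambda$ new nodes. Its first node is joined to every node of $U$ with weight $\delta/\sqrt{|U|}$, and its other edges have weight $\delta^2$. Its last node, the *tip*, has feature vector $\delta^{1-2\lambda}\boldsymbol\xi$.

A probe of length zero at a single node places the feature $\boldsymbol\xi$ on that node, which is then its tip. All nodes other than tips have zero features. Call the resulting instance $(A_\delta,X_\delta)$.

**Lemma 3.** As $\delta\to0$,

$$A_\delta^LX_\delta\longrightarrow Z:=\sum_{\text{probes}}A_0^{L-\lambda}\frac{\mathbf 1_U}{\sqrt{|U|}}\boldsymbol\xi^\top,$$

where the rows of $Z$ outside the base graph are zero.

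*Proof.* The case $\lambda=0$ follows from continuity. For $\lambda\ge1$, consider walks of length $L$ from the tip. A walk that never reaches the base graph has weight $\delta^{2L}=o(\delta^{2\lambda-1})$. A walk that reaches it crosses the whole probe, which contributes $\delta^{2\lambda-1}/\sqrt{|U|}$. Any further step on a probe edge contributes another factor of at most $\delta$. The walks that survive in the limit therefore go directly to $U$ and then stay in the base graph. ∎

The next lemma turns approximate preservation of the loss into exact constraints. It also applies to directed graphs.

**Lemma 4.** Consider a sequence of instances with $(A^LX)^\top A^LX\to Z^\top Z$, and a finite set $F$ of nodes common to all of them. Suppose that each instance has an $\varepsilon$-accurate subsample for some labels, and put $\tilde Z=DB_L\cdots B_1SX$. Along a subsequence, the following hold.

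1. $\tilde Z^\top\tilde Z$ converges to a matrix $\Gamma\approx_\varepsilon Z^\top Z$.
2. For each $v\in F$, the row $\tilde Z_v$ converges to a vector $Y_v$ in the row space of $Z$.

If the subsamples are graph-wise, then without changing these limits we may assume that $\tilde Z=D'H^LS'X$. Here $D',S'$ are nonnegative diagonal matrices, and $H$ is symmetric, nonnegative and supported on the kept edges.

*Proof.* Apply (2) to $s\mathbf w$, divide by $s^2$ and let $s\to\infty$. This gives $\tilde Z^\top\tilde Z\approx_\varepsilon(A^LX)^\top A^LX$. The Gram matrices and the rows are therefore bounded, and a subsequence converges. If $Z\mathbf w=0$, then $(Y_v\mathbf w)^2\le\mathbf w^\top\Gamma\mathbf w=0$, so $Y_v$ lies in the row space of $Z$.

For a graph-wise subsample, set $C$ to zero outside the kept edges. This does not change $PCQ$. Next, perturb the diagonals of $P$ and $Q$ to be positive, by so little that the change in $\tilde Z$ tends to zero along the sequence. Then $PCQ=\Lambda H\Lambda^{-1}$, where

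$$\Lambda=(PQ^{-1})^{1/2},\qquad H=(PQ)^{1/2}C(PQ)^{1/2}.$$

Take $D'=D\Lambda$ and $S'=\Lambda^{-1}S$. ∎

We will also use two simple observations.

- *Locality.* The row $\tilde Z_v$, and hence $Y_v$, lies in the span of the vectors carried by tips within distance $L$ of $v$.
- *Cross-ratios.* The quantity $M_{ab}M_{a'b'}/(M_{ab'}M_{a'b})$ is unchanged by positive scalings of the rows and columns of $M$.

In Appendices D, E and G, the underlying graph does not depend on $\delta$. There we suppose that the claimed bound fails for a sequence $\delta\to0$, and apply Lemma 4 to the offending subsamples, with $F$ the set of all nodes. We pass to a further subsequence on which the kept edges are the same. It then suffices to prove the bound for this common edge set.

## D Proof of Theorem 2

Let $k=\lfloor d/3\rfloor\ge2$ and $t=t(k)$. For $j\in[k]$, put $\mathbf g_j=\mathbf e_j-\mathbf 1/k\in\mathbb R^k$. A combination $\sum_j\beta_j\mathbf g_j$ vanishes exactly when all the $\beta_j$ are equal.

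The base graph consists of $tk$ isolated centers $(c,i)$. Attach $k$ probes of length $L$ to each center, with the $j$th carrying $(\mathbf u_{c,i},\mathbf g_j)\in\mathbb R^{3k}$. This gives a forest on $tk(1+kL)=O(Lmd)$ nodes. By Lemma 3, the nonzero rows of $Z$ are $(k\mathbf u_{c,i},0)$. Every limit row $Y_v$ therefore has zero second block.

A probe node is within distance $L$ of only its own tip. Its limit row is a multiple of one vector $(\mathbf u_{c,i},\mathbf g_j)$, so it is zero.

At a center, the limit row is $\sum_j\beta_j(\mathbf u_{c,i},\mathbf g_j)$, where $\beta_j=0$ unless all edges of the $j$th probe are kept. The $\beta_j$ must be equal. Thus the row is $\tau_{c,i}(k\mathbf u_{c,i},0)$, and $\tau_{c,i}\ne0$ only if all $k$ probes at that center are kept in full.

By Lemmas 4 and 1, at least $15tk/16$ centers have $\tau_{c,i}\ne0$. Their probes contain at least $15tk^2L/16=\Omega(Lmd)$ nodes and as many edges. ∎

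## E Proof of Theorem 3

**Construction.** Let $k=\lfloor d/8\rfloor\ge4$. Let $M$ be the $k\times k$ Cauchy matrix with entries $1/(i+j)$, and define

$$\mathcal C=\{(\mathbf x,M\mathbf x):\mathbf x\in\mathbb R^k\}\subset\mathbb R^{2k}.$$

Every square submatrix of $M$ is nonsingular. If $\mathbf x$ has $s\ge1$ nonzero entries, it follows that $M\mathbf x$ has at most $s-1$ zeros. So every nonzero vector of $\mathcal C$ has at least $k+1$ nonzero entries.

A *block* is a bipartite graph with *terminals* $r\in[2k]$ and one *middle node* for each pair $e=\{i,i'\}\subset[k]$. The weights from $e$ to the terminals form the vector

$$\mathbf p_e=(\mathbf e_i+\mathbf e_{i'},\,M(\mathbf e_i+\mathbf e_{i'}))\in\mathcal C.$$

The matrix of two-step walks between terminals is $G=\sum_e\mathbf p_e\mathbf p_e^\top$. All its entries are positive.

The base graph consists of $t=t(2k)$ disjoint blocks. Take the vectors $\mathbf u_{c,r}\in\mathbb R^{4k}$ from (3), with $2k$ in place of $k$. Attach two probes to terminal $r$ of block $c$:

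- a long probe, of length $L$, carrying $(\mathbf u_{c,r},\mathbf e_r,0)\in\mathbb R^{4k}\times\mathbb R^{2k}\times\mathbb R^{2k}$;
- a short probe, of length $L-2$, carrying $(0,0,\mathbf e_r)$.

There are $O(tk^2+tkL)=O(md+Lm)$ nodes. By Lemma 3, the nonzero rows of $Z$ are $(\mathbf u_{c,r},\mathbf e_r,G\mathbf e_r)$. Hence, in every limit row, the third part equals $G$ times the second.

**Most terminals survive.** The long tip of $(c,r)$ is within distance $L$ only of that terminal and the nodes of its long probe. These nodes are within distance $L$ of no other long tip. Their limit rows are consequently multiples of $(\mathbf u_{c,r},\mathbf e_r,G\mathbf e_r)$.

A node of the long probe is at distance at least $1+2+(L-2)>L$ from the short tip of every other terminal. Since $G$ has positive entries, its multiple is zero. Let $\tau_{c,r}\ge0$ be the multiple at the terminal itself.

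The first diagonal block of $\Gamma$ is now $\sum\tau_{c,r}^2\mathbf u_{c,r}\mathbf u_{c,r}^\top$. By Lemma 1, at most $tk/8$ of the $\tau_{c,r}$ vanish. So at least $t/2$ blocks have at most $k/4$ vanishing values. Fix such a block $c$, and let $R=\{r:\tau_{c,r}>0\}$.

**The two-step walks are determined.** Let $H$ be as in Lemma 4. For $r\in R$, let $\mathbf h_r$ list its weights from terminal $r$ to the middle nodes. Let $\pi_r$ be the product of its weights along the short probe at $r$.

The entry of $H^L$ from $r$ to the short tip of $r'$ equals $W_{rr'}\pi_{r'}$, where

$$W_{rr'}=\langle\mathbf h_r,\mathbf h_{r'}\rangle\quad(r\ne r'),\qquad W_{rr}\ge\|\mathbf h_r\|^2.$$

For $r\ne r'$, this holds because every contributing walk is a shortest path. For $r=r'$, every contributing walk crosses the whole short probe, and those that begin with an excursion to a middle node contribute $\|\mathbf h_r\|^2\pi_r$.

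After positive scalings of its rows and columns, the symmetric matrix $W$ converges to $G_{RR}$. Taking cross-ratios gives

$$\frac{W_{rr'}^2}{W_{rr}W_{r'r'}}\longrightarrow\frac{G_{rr'}^2}{G_{rr}G_{r'r'}}.$$

Multiply each $\mathbf h_r$ by $\sqrt{G_{rr}/W_{rr}}$. The rescaled vectors are bounded, so along a subsequence they converge. Let $\bar{\mathbf p}_e\in\mathbb R^R$ list their limiting entries at the middle node $e$. Then

$$G_{RR}=\sum_e\bar{\mathbf p}_e\bar{\mathbf p}_e^\top+(\text{a nonnegative diagonal matrix}), \tag{5}$$

and every nonzero entry of $\bar{\mathbf p}_e$ corresponds to a kept edge.

**Counting edges.** By (5), each $\bar{\mathbf p}_e$ lies in the range of $G_{RR}$. It is therefore the restriction to $R$ of a vector in $\mathcal C$. If it is nonzero, it has at least $k+1-k/4$ nonzero entries.

For distinct $i,i'\in R\cap[k]$ we have $G_{ii'}=1$, and $e=\{i,i'\}$ is their only common neighbor. Equation (5) thus forces $\bar{\mathbf p}_e\ne0$. Since $|R\cap[k]|\ge3k/4$, this block keeps $\Omega(k^3)$ edges. Summing over at least $t/2$ blocks gives $\Omega(tk^3)=\Omega(md^2)$. ∎

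## F Proofs of Lemma 2 and Theorem 4

### F.1 Proof of Lemma 2

Here $o(1)$ denotes a quantity that tends to zero with $\theta$, for fixed $k$, uniformly in $N$, $K$ and the $\mathbf a_i$.

Normalize $\|\mathbf a_i\|=1$, so that the $\mathbf a_i$ are orthonormal. Put $\lambda_i=\|K\mathbf a_i\|$ and $c_{ij}=\mathbf a_j^\top K\mathbf a_i\ge0$. Bessel's inequality gives $\sum_{j\ne i}c_{ij}^2\le\lambda_i^2$. Together with (4), this implies

$$\frac{c_{ij}}{\lambda_i}=\frac1{\sqrt{k-1}}+o(1),\qquad\Big\|K\mathbf a_i-\sum_{j\ne i}c_{ij}\mathbf a_j\Big\|^2\le(k-1)\theta\lambda_i^2.$$

Since $c_{ij}=c_{ji}$, we have $\lambda_i/\lambda_j=1+o(1)$. Rescale $K$ so that $\lambda_1=\sqrt{k-1}$. Then $c_{ij}=1+o(1)$ for all $i\ne j$, and

$$\Delta:=\sum_i\Big\|K\mathbf a_i-\sum_{j\ne i}\mathbf a_j\Big\|^2=o(1).$$

Let $\mathbf x=\sum_i\mathbf a_i$. Every node has exactly one neighbor in each other class, so

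$$\Delta=\sum_{\{v,w\}\in E(G_N)}\big[(K_{vw}x_v-x_w)^2+(K_{vw}x_w-x_v)^2\big]. \tag{6}$$

The two expressions squared in (6) differ by $(K_{vw}+1)(x_v-x_w)$. Since $K_{vw}\ge0$, it follows that $\sum_{\{v,w\}}(x_v-x_w)^2\le2\Delta$.

Let $\bar x$ be the mean entry of $\mathbf x$. The spectral gap gives $\|\mathbf x-\bar x\mathbf 1\|^2\le2\Delta/\gamma=o(1)$. As $\|\mathbf x\|^2=k$, we obtain $N\bar x^2=1-o(1)$.

An edge with $K_{vw}=0$ contributes to (6) the amount

$$x_v^2+x_w^2\ge\bar x^2-(x_v-\bar x)^2-(x_w-\bar x)^2.$$

If there are $b$ such edges, summing gives

$$b\bar x^2\le\Delta+(k-1)\|\mathbf x-\bar x\mathbf 1\|^2=o(1).$$

Hence $b/N=o(1)$, whereas $G_N$ has $N\binom k2$ edges. ∎

### F.2 Proof of Theorem 4

**Construction.** Take $\theta$ from Lemma 2, and fix $\eta>0$ so small that

$$\chi:=\frac1{(1+\eta^2)\big(k-1+\eta^2(1+\eta^2)^2\big)}>\frac1{k-1}-\theta. \tag{7}$$

The base graph contains the core $G_N$ with unit weights. For each $i$, add a *hub* $s_i$ joined to every node of $V_i$ with weight $\eta/\sqrt N$. Add also a *leaf* $s_i'$ joined to $s_i$ with weight $\eta^2$. Call the $3k$ sets $V_i$, $\{s_i\}$ and $\{s_i'\}$ *cells*.

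Attach the following probes, each carrying its own standard basis vector of $\mathbb R^{5k}$:

- to each cell, a *marker* probe of length $L$;
- to each hub $s_i$, a probe of length $L-4$ with tip $f_i$;
- to each hub $s_i$, a probe of length $L-3$ with tip $f_i'$.

The number of nodes is $kN+2k+3kL+k(2L-7)=kN+(L-1)d$.

Consider the orthonormal vectors $\mathbf 1_{V_i}/\sqrt N$, for $i\in[k]$, and $\mathbf e_v$, for $v$ outside the core. Their span is invariant under $A_\delta$ and contains the columns of $X_\delta$. In this basis, neither the restriction of $A_\delta$ nor $X_\delta$ depends on $N$. Thus $X_\delta^\top A_\delta^{2L}X_\delta$ and its limit $Z^\top Z$ do not depend on $N$.

It remains to find one $\delta>0$ for which the first statement of the theorem holds for all $N$. Suppose there is none. Then there is a sequence of instances with $\delta\to0$, and with possibly varying $N$, whose $\varepsilon$-accurate graph-wise subsamples omit more than a $\zeta$ fraction of the core edges. Apply Lemma 4 with $F$ the set of nodes outside the core.

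**The rows at hubs and leaves are determined up to scale.** By Lemma 3, the columns of $Z$ are the normalized cell indicators, the vectors $A_0^4\mathbf e_{s_i}$ and the vectors $A_0^3\mathbf e_{s_i}$. All of these are constant on cells. The row space of $Z$ is therefore spanned by one row per cell, and each such row has exactly one nonzero marker coordinate, namely its own.

Index the remaining columns by their tips. Counting walks in $A_0$ gives, for $i\ne j$,

$$\begin{aligned}
Z_{s_if_j'}&=\eta^2,& Z_{s_if_i}&=(k-1)\eta^2+\eta^4(1+\eta^2)^2,\\
Z_{s_j'f_i}&=\eta^4,& Z_{s_j'f_j'}&=\eta^4(1+\eta^2).
\end{aligned} \tag{8}$$

Let $r$ be a hub or a leaf. Its marker tip is within distance $L$ only of $r$ and the nodes of that marker probe. These nodes are within distance $L$ of no other marker tip, so their limit rows are multiples of $Z_r$.

By the left column of (8), $Z_r$ is positive in the coordinate of a tip, attached at another hub, whose distance from $r$ is exactly $L$. The nodes of the marker probe are farther than $L$ from that tip, so their limit rows vanish.

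The diagonal entry of $\Gamma$ in the marker coordinate of $r$ is at least $1-\varepsilon>0$, and only $r$ can now supply it. Hence $Y_r=\tau_rZ_r$ with $\tau_r>0$.

Cross-ratios cancel the factors $\tau_r$ and the diagonal scalings in $\tilde Z=D'H^LS'X_\delta$. From (8) we obtain, for all $i\ne j$,

$$\frac{(H^L)_{s_if_j'}\,(H^L)_{s_j'f_i}}{(H^L)_{s_if_i}\,(H^L)_{s_j'f_j'}}\longrightarrow\chi. \tag{9}$$

All four entries are eventually positive.

**Applying Lemma 2.** Let $K$ be the restriction of $H$ to the core, and let $\mathbf a_i$ list the weights of $H$ from $s_i$ to $V_i$. Put $b_j=H_{s_js_j'}$. Let $\pi_i$ and $\pi_i'$ be the products of the weights of $H$ along the probes ending at $f_i$ and $f_i'$.

The walks counted in the numerator of (9) are shortest paths. Therefore

$$(H^L)_{s_if_j'}=\pi_j'\,\mathbf a_j^\top K\mathbf a_i,\qquad(H^L)_{s_j'f_i}=b_j\pi_i\,\mathbf a_j^\top K\mathbf a_i.$$

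In particular, $K\mathbf a_i\ne0$ eventually.

For the denominator, we count only some of the walks. From $s_i$, take those that enter the core, make two steps in it, return to $s_i$ and follow the probe to $f_i$. From $s_j'$, take those that go to $s_j$, visit $V_j$, return to $s_j$ and follow the probe to $f_j'$. Since $H$ is nonnegative,

$$(H^L)_{s_if_i}\ge\pi_i\|K\mathbf a_i\|^2,\qquad(H^L)_{s_j'f_j'}\ge b_j\pi_j'\|\mathbf a_j\|^2.$$

The ratio in (9) is thus at most the left side of (4). By (7), condition (4) holds far enough along the sequence. Lemma 2 then shows that at least a $1-\zeta$ fraction of the core edges are kept, a contradiction. ∎

## G Proof of Theorem 5

We write $u\to v$ when $A_{uv}>0$.

### G.1 Upper Bound

Choose $D$ and its support $R$ as in Appendix B. Holding the matrices $A^\ell X$ fixed, apply Proposition 1 separately to each row of $A$. This gives a nonnegative $B$ with at most $Ld$ nonzero entries per row such that $BA^\ell X=A^{\ell+1}X$ for $0\le\ell<L$. Hence $B^LX=A^LX$.

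Now set to zero the rows of all nodes that cannot be reached from $R$ in fewer than $L$ steps of $B$. The outputs on $R$ do not change, and $O(m(Ld)^L)$ nodes and edges remain.

### G.2 Lower Bound

Put $h=\lfloor(L-8)/11\rfloor$.

**A tree of cycles.** Start with a single *site* $o$. For $i=0,\dots,h-1$, add two generations of directed cycles. Each added cycle consists of new nodes, apart from the node where it is attached.

- In generation $2i+1$, attach a 4-cycle and a 5-cycle to each current site. Call these two cycles siblings.
- In generation $2i+2$, attach a 7-cycle at a new node of each of those 4-cycles, and a 6-cycle at a new node of each of those 5-cycles. One new node of each 6-cycle and 7-cycle is a site for the next step.

The last generation has $2^h$ disjoint cycles.

For any nonnegative edge weights, let $x_g$ be the product of the weights on cycle $g$. Let $\nu_\ell$ be the total weight of closed walks of length $\ell$ at $o$. Such a walk traverses each cycle a whole number of times. If it uses a cycle, it also uses all ancestors of that cycle.

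Associate two quantities with each generation:

| Generation | $\Lambda_1$ | $\Lambda_2$ |
|---|---|---|
| $2i+1$ | $\nu_{11i+4}+\nu_{11i+5}$ | $\nu_{11i+8}+\nu_{11i+10}$ |
| $2i+2$ | $\nu_{11i+11}$ | $\nu_{11i+17}+\nu_{11i+18}$ |

We claim that, with $g$ ranging over the generation in question,

$$\Lambda_1=\sum_gW_gx_g+R_1,\qquad\Lambda_2=\sum_gW_g(x_g^2+N_gx_g)+R_2. \tag{10}$$

Here $W_g$ is the product of the variables of the ancestors of $g$, and $N_g,R_1,R_2$ are polynomials in the variables of earlier generations.

To prove the claim, consider a counted walk that is not confined to earlier generations. It uses a cycle $g$ of the current generation. Subtract from its length one traversal of $g$ and one of each ancestor.

For $\Lambda_1$, the remainder is at most one, so there is no further traversal. For $\Lambda_2$, the remainder is between three and seven, so there is exactly one. Unless the extra cycle belongs to an earlier generation, it must be $g$, its sibling or one of its children. The lengths exclude the last two possibilities:

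| Length of $g$ | Remainders in $\Lambda_2$ | Lengths of sibling and children |
|---|---|---|
| 4 | 4, 6 | 5, 7 |
| 5 | 3, 5 | 4, 6 |
| 6 or 7 | 6, 7 | 4, 5 |

Finally, exactly one closed walk traverses each ancestor once, $g$ once, and no other cycle. The same is true with $g$ traversed twice. This proves (10).

We choose the true values $x_g^*$ one generation at a time, and use a star for any quantity evaluated at the true weights. Set $x_g^*=\lambda-N_g^*/2$, where $\lambda$ is common to the generation and large enough to make all these values positive. By (10),

$$\Lambda_2-2\lambda\Lambda_1=\sum_gW_g\,(x_g-\lambda+N_g/2)^2+R_3, \tag{11}$$

where $R_3$ is a polynomial in the variables of earlier generations.

Suppose that a sequence of weightings has $\nu_\ell\to\nu_\ell^*$ for all $\ell\le11h+7$. Then $x_g\to x_g^*$ for every cycle $g$, by induction on generations. Indeed, once the earlier variables converge, both $R_3$ and the left side of (11) tend to $R_3^*$. The sum of squares therefore tends to zero, while $W_g\to W_g^*>0$ and $N_g\to N_g^*$.

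**The regression instance.** Add a loop of weight one at $o$. Let $\mu_\ell$ be the total weight of closed walks of length $\ell$ at $o$ when the loop is allowed. Then $\mu_\ell^*>0$ for all $\ell$. Decomposing walks at their returns to $o$ gives

$$\Big(\sum_\ell\nu_\ell z^\ell\Big)^{-1}=\Big(\sum_\ell\mu_\ell z^\ell\Big)^{-1}+\mu_1z.$$

So $\nu_\ell$ is a polynomial in $\mu_1,\dots,\mu_\ell$.

Add two nodes $r_1,r_2$ with no incoming edges. From $r_a$, add a path of length $a$ to $o$ and a separate path of length $L$ to a new marker node. Add also a path $o=f_0\to f_1\to\dots\to f_{L-2}$. Edges leaving $r_1$ or $r_2$ have weight $1/\delta$, and the other new edges have weight one.

The two marker nodes and the nodes $f_b$ receive distinct standard basis vectors of $\mathbb R^{L+1}$, multiplied by $\delta$, as their features. All other features are zero.

As $\delta\to0$, the matrix $A^LX$ tends to a matrix $Z$ with two nonzero rows. Row $r_a$ has entry one in its own marker coordinate, zero in the other, and $\mu^*_{L-a-b}$ in the coordinate of $f_b$.

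Apply Lemma 4 to a sequence of fixed-list subsamples. Only $r_a$ has a walk of length $L$ to its marker, and it has none to the other marker. Hence $Y_{r_a}=\tau_aZ_{r_a}$ with $\tau_a>0$.

In a subsample with matrix $B$, the entry of $\tilde Z$ in row $r_a$ and column $f_b$ factors as $\alpha_a\beta_b\,\mu_{L-a-b}$. Here $\mu$ is computed from $B$, and the factors $\alpha_a,\beta_b$ are eventually positive. Dividing the first row by the second gives

$$\frac{\alpha_1\tau_2}{\alpha_2\tau_1}\cdot\frac{\mu_\ell}{\mu_{\ell-1}}\longrightarrow\frac{\mu_\ell^*}{\mu_{\ell-1}^*}\qquad(1\le\ell\le L-1).$$

Multiply $B$ by the scalar $\alpha_1\tau_2/(\alpha_2\tau_1)$, which does not change its support. Since $\mu_0=1$, the rescaled weights satisfy $\mu_\ell\to\mu_\ell^*$ for all $\ell\le L-1$, and therefore $\nu_\ell\to\nu_\ell^*$ in the same range.

As $11h+7\le L-1$, we conclude that $x_g\to x_g^*>0$ for every cycle. All cycles are therefore kept, including the $2^h$ disjoint cycles of the last generation. ∎
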